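# Conservative sharpening reverses in high dimensional quadratic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks trained with smaller batches tend to sharpen less, an effect known as *conservative sharpening*. Agarwala and Pennington attributed it to a term in the second step of SGD on a quadratic regression model with random curvature. We ask what remains of the effect when this model is trained to convergence, and prove that in high dimensions it has the opposite sign. With $D$ datapoints and curvature strength $\epsilon$, minibatch noise lowers the kernel eigenvalues by order $\epsilon^2/D$ and raises them by order $\epsilon^4$. We compute both coefficients. Each scales as $\mathcal K/(1-\mathcal K)$, where $\mathcal K$ is the noise kernel norm. For every sufficiently small fixed $\epsilon$, SGD therefore converges to a sharper minimum than full batch training. We locate the crossover exactly, and show that a model initialized above the stochastic edge of stability has no stable minimum at any curvature strength. We also identify the correlation between Jacobian and curvature that restores conservative sharpening.

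## 1 Introduction

How does the batch size affect the minimum found by stochastic gradient descent (SGD)? Under full batch gradient descent (GD), the large eigenvalues of the loss Hessian typically grow until they reach the edge of stability [3]. With smaller batches they grow less [3, 4].

Agarwala and Pennington [1] called this conservative sharpening, and studied it in a quadratic regression model [2] with a random curvature tensor. They computed two discrete time derivatives of the spectrum at initialization. Decreasing the batch size increases the first and decreases the second, and they proposed the second as the origin of the effect. In a separate analysis of linear models they introduced the *noise kernel norm* $\mathcal K$, which equals $1$ at the *stochastic edge of stability* (S-EOS).

Two derivatives of opposite sign leave a basic question open: which effect has won by the end of training? In this work we follow the nonlinear dynamics to convergence at a fixed learning rate, and show the following:

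- Conservative sharpening survives at leading order in the curvature. Each mode is suppressed in proportion to its share of $\mathcal K$, divided by $1-\mathcal K$.
- In high dimensions this suppression vanishes, and an opposite effect does not. SGD ends up sharper than GD along every eigenmode of the initial kernel.
- The sign changes when the total sharpening is of order $1/D$, at an explicit threshold.
- If $\mathcal K>1$ at initialization, the random model is linearly unstable everywhere in parameter space.

Other recent analyses find that SGD lowers the sharpness in deep linear networks of width one [5] and at the edge of stability [6]. In the opposite direction, Xu et al. [7] show that anisotropic label noise can favor sharp minima, by minimizing a surrogate objective for deep linear networks. Sclocchi and Wyart [8] observe that SGD noise increases the movement of the kernel in lazy classifiers. Our results concern the SGD iterates themselves, on data that is fit exactly. For the model of [1], the previous high dimensional theorems known to us describe derivatives at time zero [1, 2].

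We use several existing ideas. The linear loss dynamics are those of [9, 10], and expansions around lazy training appear in [11, 12]. Noise-induced drift along a manifold of minima was studied in [13, 14, 15], and the log-determinant potential below is the label noise regularizer of [14]. The cumulative loss sets the implicit bias of SGD in [16]. We also use a leave-one-out argument in the style of [17], and a stability test like those of [18, 19].

## 2 Conservative sharpening at convergence

### 2.1 Quadratic regression model

The model has parameters $\theta\in\mathbb R^P$, loss $\frac12\|z(\theta)\|^2$, and residuals
$$z(\theta)=z_0+J\theta+\tfrac{\epsilon}{2}M[\theta,\theta]\in\mathbb R^D .$$
This is the model of [1], with outputs divided by $\sqrt D$. For $c\in\mathbb R^D$, let $M_c$ be the symmetric matrix with $x^\top M_cy=c\cdot M[x,y]$, and put $\|M\|=\sup_{\|c\|=1}\|M_c\|$. The Jacobian is $J(\theta)=J+\epsilon M[\theta,\cdot]$. The neural tangent kernel (NTK) is $\Theta(\theta)=J(\theta)J(\theta)^\top$, and $\Theta=\Theta(0)$. At zero loss the NTK and the Hessian have the same nonzero eigenvalues.

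Let $\mathbf P_t$ be independent diagonal projections onto $B$ uniformly chosen coordinates. SGD starts from $\theta_0=0$ and follows
$$\theta_{t+1}=\theta_t-J(\theta_t)^\top c_t,\qquad c_t=\frac{\eta D}{B}\mathbf P_tz_t,\qquad z_t=z(\theta_t).\tag{1}$$
A bar denotes GD ($B=D$) with the same $\eta$, $z_0$, $J$ and $M$. For a function $f$ of the parameters we write
$$\Delta f=f(\theta_\infty)-f(\bar\theta_\infty).$$

Let $J=\sum_\alpha\sigma_\alpha w_\alpha v_\alpha^\top$ be a singular value decomposition in decreasing order. Put $\lambda_\alpha=\sigma_\alpha^2$ and $M_\alpha=M_{w_\alpha}$. The eigenvalue estimator of [1] is
$$\hat\lambda_\alpha(\theta)=w_\alpha^\top\Theta(\theta)w_\alpha=\|\sigma_\alpha v_\alpha+\epsilon M_\alpha\theta\|^2.\tag{2}$$
These estimators sum to $\operatorname{tr}\Theta(\theta)$. Conservative sharpening at convergence means $\Delta\hat\lambda_\alpha<0$.

By *random curvature* we mean the Gaussian version of the ensemble in [1]. The $M_\alpha$ are independent GOE matrices with entry variances $(1+\delta_{jk})V_\alpha/P$. Here $V_\alpha=V(\lambda_\alpha)$ for a positive continuous function $V$.

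### 2.2 High dimensional limit and noise kernel norm

Throughout, $D\to\infty$ under the following assumptions.

1. The learning rate $\eta$ is fixed, $B/D\to\beta\in(0,1]$, and $1-D/P\to\varphi\in(0,1]$.
2. $J$ is deterministic, and all $\lambda_\alpha$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,2/\eta)$.
3. For some probability measure $\rho$ and every continuous $F$, we have $\max_i|F(\Theta)_{ii}-\int F\,d\rho|\to0$.
4. $z_0\sim N(0,I/D)$, and $z_0$, $M$ and the batches are independent.

Assumption 3 holds when the spectrum converges to $\rho$ and the eigenvectors form a Hadamard basis or, almost surely, a Haar basis. It covers i.i.d. Gaussian Jacobians and allows outlier eigenvalues.

We write w.h.p. for "with probability tending to $1$". Constants $C$ and those in $O(\cdot)$ do not depend on $D$, $\epsilon$ or $\alpha$. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ denote bounds in probability. We write $X=O_*(s)$ if $X/s$ has bounded moments of every order.

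Put $\nu=\beta^{-1}-1$. In this limit the noise kernel norm is [1, 9]
$$\mathcal K=\int\kappa\,d\rho,\qquad \kappa(\lambda)=\frac{\nu\eta\lambda}{2-\eta\lambda}.$$
Mode $\alpha$ contributes $\kappa(\lambda_\alpha)/D$. Since $\mathcal K\to\infty$ as $\beta\to0$, the scaling $B\propto D$ is the relevant one at fixed $\eta$.

With $r=r(\lambda)=1-\eta\lambda$, define
$$p_0=1,\qquad p_{t+1}(\lambda)=r^2p_t(\lambda)+\nu\eta^2\lambda^2\ell_t,\qquad \ell_t=\int p_t\,d\rho.\tag{3}$$
In the linear model, $p_t(\lambda)/D$ is the mean squared residual in a mode with eigenvalue $\lambda$.

### 2.3 The linearized trajectory determines the endpoint

A superscript $0$ denotes the run with $\epsilon=0$ and the same batches. Its endpoint does not depend on the batches. Once $\epsilon>0$, its *path* matters. Let $\Pi$ be the projection onto $\ker J$, and define
$$a=\Pi\sum_{t\ge0}M_{c^0_t}\,J^+z^0_t .$$
In Appendix B we prove the following.

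**Theorem 2.1.** *Let $\mathcal K<1$ and let the curvature be random. There is an $\epsilon_0>0$, independent of $D$, such that the following holds w.h.p. for any $\epsilon=\epsilon_D\in(0,\epsilon_0]$. Both SGD and GD converge exponentially to zero loss, and*
$$\theta_\infty-\bar\theta_\infty=-\epsilon(a-\bar a)+O(\epsilon^2),\qquad \Delta\|\theta\|^2=\epsilon^2\big(\|a\|^2-\|\bar a\|^2\big)+O(\epsilon^3).\tag{4}$$
*For deterministic $M$ with $\|M\|=O(1)$, the same holds as $\epsilon\to0$, with $O_{\mathbb P}$ errors.*

The mean of $a-\bar a$ produces a *drift* along the manifold of minima, and its fluctuations produce *scatter*. We begin with the drift.

### 2.4 The noise kernel norm sets the strength of the drift

Define
$$R=\int\frac{d\rho(\lambda)}{\lambda(2-\eta\lambda)},\qquad S(\lambda)=\frac{2R\,\kappa(\lambda)}{1-\mathcal K},\qquad \Psi(\theta)=-\frac\nu D\log\det\Big(I-\frac\eta2\Theta(\theta)\Big).$$

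**Theorem 2.2.** *Let $\mathcal K<1$.*

*(a) For any deterministic $M$ with $\|M\|=O(1)$, the leading displacement in (4) has mean*
$$-\epsilon\,\mathbb E[a-\bar a]=-\frac{R}{2(1-\mathcal K)}\,\Pi\nabla\Psi(0)+o(\epsilon).$$

*(b) For random curvature and $\epsilon\le\epsilon_0$, w.h.p. $\Delta\hat\lambda_\alpha=\epsilon^2Y_\alpha+O(\epsilon^3)$, where $Y_\alpha$ does not depend on $\epsilon$ and*
$$\mathbb EY_\alpha=-\frac{\varphi V_\alpha S(\lambda_\alpha)+o(1)}{D}.$$

The proof is in Appendix B.4. Part (b) carries the picture of [1] to the end of training. The suppression grows with the eigenvalue and with the curvature weight $V_\alpha$, and its coefficient diverges at the S-EOS.

The suppression also carries a factor $1/D$. The reason is visible in the gradient
$$\nabla\Psi(0)=\frac{2\epsilon}{D}\sum_\alpha\frac{\kappa(\lambda_\alpha)}{\sigma_\alpha}M_\alpha v_\alpha.\tag{5}$$
For random curvature this is an average of $D$ independent centered vectors, and mode $\alpha$ is correlated with only one of them.

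## 3 Reversal of conservative sharpening

In this section the curvature is random. The proofs are in Appendix C.

### 3.1 Eigenvalues track the distance from initialization

Our first result holds at any curvature strength and any value of $\mathcal K$.

**Theorem 3.1.** *Fix $\epsilon>0$ and $t\ge0$. Uniformly in $\alpha$,*
$$\hat\lambda_\alpha(\theta_t)=\lambda_\alpha+\epsilon^2V_\alpha\|\theta_t\|^2+O_*(D^{-1/2}),$$
$$\|\Theta(\theta_t)w_\alpha-\hat\lambda_\alpha(\theta_t)w_\alpha\|=O_*\big(D^{-1/2}+\sqrt{D/P}\big).$$

The batch size therefore affects all the estimators through the single number $\|\theta_t\|^2$. For $P\gg D$, each $w_\alpha$ also remains an approximate eigenvector, as assumed in [1].

In the linear model, $\|\theta^0_t\|^2-\|\bar\theta^0_t\|^2\to\int(p_t-r^{2t})\lambda^{-1}d\rho$ (Appendix B.3). This gap opens at the first step and eventually decays to zero. SGD thus sharpens faster at first and more slowly later, as in the simulations of [1]. This slowdown does not by itself bring SGD below GD. The final comparison is decided at the next order.

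### 3.2 Smaller batches find sharper minima

Define
$$H=\nu\eta^2\sum_{t\ge0}\ell_t\iint\frac{V(\lambda)\,\lambda'\,[\,p_{t+1}(\lambda)+p_t(\lambda')\,]}{(\lambda+\lambda'-\eta\lambda\lambda')^2}\,d\rho(\lambda)\,d\rho(\lambda').\tag{6}$$

**Theorem 3.2.** *Let $0<\mathcal K<1$ and fix $\epsilon\in(0,\epsilon_0]$. W.h.p., simultaneously for all $\alpha$,*
$$\Delta\hat\lambda_\alpha=\varphi V_\alpha H\,\epsilon^4+O(\epsilon^5).\tag{7}$$
*The coefficient $H$ is positive and increases strictly as $\beta$ decreases. It satisfies $H\asymp\mathcal K/(1-\mathcal K)$, with constants depending only on $\eta$, $\lambda_\pm$ and $V$.*

*Suppose in addition that $P/D\to\infty$ and that $\lambda_1-\lambda_2$ is bounded away from zero. Then, after decreasing $\epsilon_0$, formula (7) with $\alpha=1$ also holds for the largest Hessian eigenvalue.*

For every sufficiently small fixed $\epsilon$, SGD therefore ends with a larger value than GD of every $\hat\lambda_\alpha$, and of the Hessian trace. The cause is the scatter. It takes SGD farther from the initialization, and Theorem 3.1 converts that distance into sharpness.

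### 3.3 Location of the crossover

The drift and the scatter are comparable when $\epsilon^2\asymp1/D$. For the trace we can resolve this window.

**Theorem 3.3.** *Let $0<\mathcal K<1$, and let $\epsilon\to0$ and $P/D\to\infty$ at arbitrary rates. Then*
$$\frac1D\,\Delta\operatorname{tr}\Theta=\epsilon^4H\int V\,d\rho-\frac{\epsilon^2}{D}\int VS\,d\rho+o_{\mathbb P}\Big(\epsilon^4+\frac{\epsilon^2}{D}\Big).$$
*Put $\omega=\int VS\,d\rho\big/\big(H\int V\,d\rho\big)$. W.h.p., SGD has the smaller final trace if $\limsup\epsilon^2D<\omega$, and the larger one if $\liminf\epsilon^2D>\omega$.*

As an example, take $\Theta=I$ and $V=1$. The series (6) is geometric, and the leading terms become
$$\frac{\mathcal K}{1-\mathcal K}\cdot\frac{\epsilon^2}{(2-\eta)^2}\left[\epsilon^2-\frac{2(2-\eta)}{D}\right].$$
The threshold $\omega=2(2-\eta)$ is the same for every batch fraction. In this example the average eigenvalue grows by about $\epsilon^2$ over training. Conservative sharpening is therefore lost before the total sharpening reaches $4/D$.

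### 3.4 No return from above the S-EOS

In the neural network experiments of [1], $\mathcal K$ can exceed $1$ and later settle below it. The random model cannot recover from an initialization above the S-EOS.

**Theorem 3.4.** *W.h.p., $\operatorname{tr}\Theta(\theta)\ge\operatorname{tr}\Theta-C$ for all $\epsilon>0$ and all $\theta\in\mathbb R^P$. If $\mathcal K>1$, then w.h.p., for all $\epsilon$ and $\theta$, SGD on the model linearized at $\theta$ has an exponentially growing second moment from some initial displacement.*

The trace is of order $D$, so the initialization already minimizes it up to a relative error $O(1/D)$.

## 4 Discussion

The early time terms found in [1] are consistent with these results. In our units, their first derivative of $\hat\lambda_\alpha$ is $\epsilon^2V_\alpha\eta^2\operatorname{tr}\Theta/B$. Their negative correction to the second derivative of the singular value is $-\epsilon^2V_\alpha\eta^3\sigma_\alpha^3/B$. The first involves all $D$ modes and the second involves one.

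Conservative sharpening is observed in real networks, so our results indicate what an independent curvature tensor lacks. By (5), a drift that survives in high dimensions requires the vectors $\Pi M_\alpha v_\alpha$ to add coherently. A trainable output scale is enough. For a unit vector $n\in\ker J$, the model $z=z_0+(1+\epsilon\,n\cdot\theta)J\theta$ has $M_\alpha v_\alpha=\sigma_\alpha n$. By Theorem 2.2(a), the leading term of $\Delta\hat\lambda_\alpha$ then has asymptotic mean
$$-2\epsilon^2\lambda_\alpha R\,\frac{\mathcal K}{1-\mathcal K},$$
with no factor $1/D$. This suggests adding such a component to the random tensor when modeling networks, and measuring $\|\Pi\nabla\Psi\|$ in experiments.

Our analysis has two main limits. The sign at convergence is proved only for curvature below a dimension independent constant, although Theorems 3.1 and 3.4 hold at every strength. We also assume a well conditioned NTK, so that no single mode carries a finite share of $\mathcal K$. For power law spectra the top modes can carry such a share, and conservative sharpening may persist for them.

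## Appendix A. Averaging lemmas

### A.1 Averaging over batches

Put $\nu_D=\frac{D(D-B)}{B(D-1)}$, so that $\nu_D\to\nu$.

**Lemma A.1.** *Let $(x,y)$ be independent of $\mathbf P_t$, and put $\xi=(\frac DB\mathbf P_t-I)x$. Given $x$, the vector $\xi$ is centered, with covariance $\nu_D(\operatorname{diag}(x_i^2)-xx^\top/D)$. If $\|x\|,\|y\|=O_{\mathbb P}(1)$ and $\|x\|_\infty=o_{\mathbb P}(1)$, then for continuous $F$,*
$$y\cdot\xi=o_{\mathbb P}(1),\qquad \xi^\top F(\Theta)\xi=\nu\|x\|^2\int F\,d\rho+o_{\mathbb P}(1).$$

*Proof.* The diagonal entries of $\frac DB\mathbf P_t$ are exchangeable, with mean $1$, variance $D/B-1$ and constant sum. This gives the covariance, as in [1].

Generate $\mathbf P_t$ from an i.i.d. Bernoulli$(B/D)$ mask by adding or deleting uniformly chosen entries. Each coordinate changes with probability at most $D^{-1/2}$. Using the Bernoulli mask therefore changes $\xi$ by $o_{\mathbb P}(1)$ in norm.

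For that mask, condition on $(x,y)$. The linear form is centered, with variance at most $C\|x\|_\infty^2\|y\|^2$. The quadratic form has mean $(D/B-1)\sum_ix_i^2F(\Theta)_{ii}$. Its variance is at most $C\sum_{ij}x_i^2x_j^2F(\Theta)_{ij}^2\le C\|x\|_\infty^2\|x\|^2$. Assumption 3 finishes the proof. ∎

### A.2 Averaging over the curvature

For bounded deterministic weights $b_\alpha$, define
$$g_b=D^{-1/2}\sum_\alpha b_\alpha\sigma_\alpha M_\alpha v_\alpha,\qquad G_b=D^{-1/2}\sum_\alpha b_\alpha(M_\alpha^2-V_\alpha I).$$
Expanding (2) gives
$$\sum_\alpha b_\alpha\big(\hat\lambda_\alpha(\theta)-\lambda_\alpha\big)=2\epsilon\sqrt D\,g_b\cdot\theta+\epsilon^2\|\theta\|^2\sum_\alpha b_\alpha V_\alpha+\epsilon^2\sqrt D\,\theta^\top G_b\theta.\tag{8}$$

**Lemma A.2.** *Each of $\|M\|$, $\|g_b\|$ and $\|G_b\|$ is $O_*(1)$, and is at most $C$ w.h.p.*

*Proof.* Fix unit vectors $c,x,y$. Both $x^\top M_cy$ and $x\cdot g_b$ are centered Gaussians of variance $O(1/P)$.

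We also have $M_\alpha x\sim N(0,V_\alpha(I+xx^\top)/P)$. Hence $x^\top G_bx$ equals $O(\sqrt D/P)$ plus a sum of $DP$ independent centered $\chi^2_1$ variables with weights $O(1/(P\sqrt D))$.

By Gaussian tails and Bernstein's inequality, each of the three scalars exceeds $s\ge C$ in absolute value with probability at most $2e^{-sP/C}$. Take a union bound over nets of size $e^{O(P)}$. ∎

**Lemma A.3.** *Let $F$ be a polynomial in $(z_0,M)$ whose coefficients may depend on the batches. Suppose $F$ is odd in $M$, or jointly odd in $(z_0,M)$. If its gradient has Euclidean (Frobenius) norm $O_*(1)$, then $F=O_*(D^{-1/2})$.*

*Proof.* The Maurey–Pisier inequality [20] states that $\|F-\mathbb EF\|_{L^p}\le C_p\big\|\,\|\nabla F\|\,\big\|_{L^p}$ for a function of a standard Gaussian vector, with $C_p$ independent of the dimension. Given the batches, our $F$ has mean zero, and its Gaussian inputs have variance $O(1/D)$. Rescale, and average over the batches. ∎

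Fix $t$ and let $\epsilon$ be bounded. By induction in (1), each of $\theta_t$, $z_t$ and $c_t$ is a sum of boundedly many terms
$$\epsilon^k\,T(M,\dots,M;z_0,\dots,z_0).\tag{9}$$
Here $T$ is multilinear in $k$ tensors and $k+1$ vectors, and is bounded by a constant times the product of their norms. These terms are jointly odd, and the tensor norm is at most the Frobenius norm. Lemma A.3 therefore gives
$$x\cdot\theta_t,\quad x\cdot c_t,\quad x\cdot z_t,\quad x\cdot(z_t-z^0_t)/\epsilon\;=\;O_*(D^{-1/2})\tag{10}$$
uniformly over deterministic unit vectors $x$. Summing fourth moments over coordinates shows that $z_t$, $z_t^0$ and $(z_t-z_t^0)/\epsilon$ have $\ell^\infty$ norm $o_{\mathbb P}(1)$.

## Appendix B. Dynamics to convergence

Here $\mathcal K<1$. Every statement also applies to GD, where $\nu=0$.

### B.1 Dimension independent convergence

Let $L_t=I-\frac{\eta D}{B}\Theta\mathbf P_t$. Define $|x|^2=x^\top(I-r(\Theta)^2)^{-1}x$. This norm is equivalent to $\|x\|$ uniformly in $D$. Put
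$$\psi(\lambda)=\frac{\lambda^2}{1-r^2},\qquad \mathcal K_D=\eta^2\nu_D\max_i\psi(\Theta)_{ii},\qquad q^2=1-\tfrac12(1-\mathcal K)\min_{[\lambda_-,\lambda_+]}(1-r^2).$$
Since $\nu\eta^2\psi=\kappa$, we have $\mathcal K_D\to\mathcal K$. Writing $L_tx=r(\Theta)x-\eta\Theta\xi$, Lemma A.1 gives, for fixed $x$ and large $D$,
$$\mathbb E|L_tx|^2\le|x|^2-(1-\mathcal K_D)\|x\|^2\le q^2|x|^2.\tag{11}$$
For $x$ as in the second part of that lemma, it also gives
$$|L_tx|\le q|x|+o_{\mathbb P}(1).\tag{12}$$
Fix $q<q_0<q_1<1$, and put $y_t=(z_t-z_t^0)/\epsilon$.

**Lemma B.1.** *For random curvature and $\epsilon\le\epsilon_0$, w.h.p. $\|z_t\|+\|y_t\|\le Cq_1^t$ for all $t$. For bounded deterministic $M$ and $\epsilon\to0$, this holds with $C=O_{\mathbb P}(1)$.*

*Proof.* Work on the event $\|M\|\le C$, $\|z_0\|\le2$, which is independent of the batches. Let $\tau$ be the first time that $\|\theta_t\|>K$, for a constant $K\ge1$ chosen below.

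Since $z(\theta)$ is quadratic,
$$z_{t+1}-z_t=-J\big(\tfrac{\theta_t+\theta_{t+1}}2\big)J(\theta_t)^\top c_t.$$
For $t<\tau$ and $\epsilon\le1$, both $\theta_t$ and $\theta_{t+1}$ are bounded in terms of $K$. Hence
$$z_{t+1}=L_tz_t+\epsilon h_t,\qquad y_{t+1}=L_ty_t+h_t,\qquad |h_t|\le C_K|z_t|.$$
Choose $\epsilon_0$ with $\epsilon_0C_K\le q_0-q$ and $\epsilon_0K\le1$. By (11) and Minkowski's inequality, $|z_t|1_{t\le\tau}$ has $L^2$ norm at most $Cq_0^t$. It follows in the same way that $|y_t|1_{t\le\tau}$ has $L^2$ norm at most $C'_Kq_0^t$.

Now define
$$d_t=(|L_tz_t|-q|z_t|)_++(|L_ty_t|-q|y_t|)_+.$$
Each $d_t$ is $o_{\mathbb P}(1)$ by (10) and (12), and $\mathbb E\,d_t1_{t<\tau}\le C''_Kq_0^t$. Therefore $\sum_{t<\tau}q_1^{-t-1}d_t=o_{\mathbb P}(1)$. In particular, this sum is at most $1$ w.h.p.

On that event, $|z_{t+1}|\le q_1|z_t|+d_t$ gives $|z_t|\le(|z_0|+1)q_1^t$ for $t\le\tau$. Since $\epsilon K\le1$, the length of the parameter path up to time $\tau$ is at most a constant $C_0$ that does not depend on $K$. Taking $K=C_0+1$ forces $\tau=\infty$. Finally, $|y_{t+1}|\le q|y_t|+Cq_1^t$ gives the bound on $y_t$.

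For deterministic $M$ we have $\|z_t\|_\infty\le\|z^0_t\|_\infty+O_{\mathbb P}(\epsilon)=o_{\mathbb P}(1)$. The argument for $z_t$ is unchanged if we drop the second term of $d_t$. The $L^2$ bound and Markov's inequality then give $\sum_tq_1^{-t}|y_t|=O_{\mathbb P}(1)$. ∎

### B.2 Proof of Theorem 2.1

By Lemma B.1, both runs converge exponentially to zero loss. Moreover $\|c_t-c^0_t\|\le C\epsilon q_1^t$, and summing (1) gives $\|\theta_t-\theta_t^0\|\le C\epsilon$.

Put $m=-\Theta^{-1}z_0$ and $u=J^\top m$. The linear run satisfies $\theta^0_t=u+J^+z^0_t$ and $\sum_tc_t^0=-m$. Projecting (1) onto $\ker J$ gives
$$\Pi\theta_\infty=-\epsilon\sum_t\Pi M_{c_t}\theta_t=\epsilon\,\Pi M_mu-\epsilon a-\epsilon^2\sum_tE_t,\tag{13}$$
where $E_t=\epsilon^{-1}\Pi(M_{c_t}\theta_t-M_{c^0_t}\theta^0_t)$ satisfies $\|E_t\|\le Cq_1^t$.

Let $\delta=\theta_\infty-\bar\theta_\infty$ and $\mu=\frac12(\theta_\infty+\bar\theta_\infty)$. Then $\delta=O(\epsilon)$ and $\mu=u+O(\epsilon)$. Both endpoints are zeros of a quadratic map, so $J(\mu)\delta=0$ exactly. Hence
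$$(I-\Pi)\delta=-\epsilon J^+M[\mu,\delta]=O(\epsilon^2).\tag{14}$$
Equations (13) and (14) give the first formula in (4).

Next put $x=\mu-J(\mu)^\top m=\mu-u-\epsilon M_m\mu$. Then $x=O(\epsilon)$, and (13) gives $\Pi x=-\frac\epsilon2(a+\bar a)+O(\epsilon^2)$. Using $J(\mu)\delta=0$ again,
$$\Delta\|\theta\|^2=2\mu\cdot\delta=2x\cdot\delta=\epsilon^2(a+\bar a)\cdot(a-\bar a)+O(\epsilon^3).\qquad∎$$

### B.3 Statistics of the linear path

Define a matrix $A$, independent of $M$, by
$$A_{\alpha\gamma}=\sum_t(w_\alpha\cdot c^0_t)(w_\gamma\cdot z^0_t)/\sigma_\gamma,\qquad\text{so that}\qquad a=\sum_{\alpha,\gamma}A_{\alpha\gamma}\,\Pi M_\alpha v_\gamma.\tag{15}$$
Write $\|A\|_V^2=\sum_{\alpha,\gamma}V_\alpha A_{\alpha\gamma}^2$.

**Lemma B.2.** *The following limits hold, the first two in probability.*

1. $\|A\|_V^2-\|\bar A\|_V^2\to H$.
2. $\sum_\alpha V_\alpha\sigma_\alpha(A-\bar A)_{\alpha\alpha}\to\frac12\int VS\,d\rho$.
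3. $D\,\mathbb E[A-\bar A]-\operatorname{diag}\big(S(\lambda_\alpha)/(2\sigma_\alpha)\big)\to0$ *in operator norm.*

*Proof.* We omit the superscript $0$. Put $U_t=\int p_t(1-r^2)^{-1}d\rho$. Equation (3) gives
$$U_t-U_{t+1}=(1-\mathcal K)\ell_t,\qquad \ell_t\le U_t\le C\ell_t,\qquad \eta U_0=R.\tag{16}$$
Thus $\ell_t$ decays geometrically, and so does $p_t$, uniformly in $\lambda$. Also $\sum_t\ell_t=U_0/(1-\mathcal K)$. Summing (3) gives
$$\eta\sum_t(p_t-r^{2t})=\eta\,\kappa\sum_t\ell_t=S/2.\tag{17}$$

Let $\xi_t=(\frac DB\mathbf P_t-I)z_t$. Then $c_t=\eta(z_t+\xi_t)$ and $z_{t+1}=r(\Theta)z_t-\eta\Theta\xi_t$. By Lemma A.1 and induction, the Gram matrix of $z_0,\xi_0,\xi_1,\dots$ with respect to $F(\Theta)$ converges entrywise in probability to $\operatorname{diag}(1,\nu\ell_0,\nu\ell_1,\dots)\int F\,d\rho$.

We encode this limit by a scalar process. For each $\lambda$, take independent centered variables $x_0,x_1,\dots$ with $\mathbb Ex_0^2=1$ and $\mathbb Ex_{t+1}^2=\nu\eta^2\lambda^2\ell_t$. Set
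$$\zeta_t=\sum_{k\le t}r^{t-k}x_k,\qquad \chi_t=\eta\zeta_t-x_{t+1}/\lambda,$$
so that $\mathbb E\zeta_t^2=p_t$. Then $z_s^\top F(\Theta)z_t\to\int F\,\mathbb E[\zeta_s\zeta_t]\,d\rho$. The same holds with $c$ and $\chi$ replacing $z$ and $\zeta$ in either position. Applied to $\|\theta_t\|^2=(z_t-z_0)^\top\Theta^{-1}(z_t-z_0)$, this gives the limit quoted in Section 3.1. By (11), sums over time have geometrically small tails, so we may take their limits term by term.

For claim 2,
$$\sum_\alpha V_\alpha\sigma_\alpha A_{\alpha\alpha}=\sum_tc_t^\top V(\Theta)z_t\to\eta\sum_t\int Vp_t\,d\rho.$$
Subtract the GD value and use (17).

For claim 1, let primes denote an independent copy of the scalar process at $\lambda'$. Then
$$\|A\|_V^2=\sum_{s,t}\big(c_s^\top V(\Theta)c_t\big)\big(z_s^\top\Theta^{-1}z_t\big)\to\iint\frac{V(\lambda)}{\lambda'}\,\mathbb E\Big(\sum_t\chi_t\zeta'_t\Big)^2d\rho(\lambda)\,d\rho(\lambda').$$
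Put $d=(1-rr')/\eta=\lambda+\lambda'-\eta\lambda\lambda'$. The coefficient of $x_jx'_k$ in $\sum_t\chi_t\zeta_t'$ is $r^{k-j}/d$ for $j\le k$. For $j>k$ it is
$$\frac{(r')^{j-k}}{d}-\frac{(r')^{j-1-k}}{\lambda}=-\frac{\lambda'}{\lambda}\,\frac{(r')^{j-1-k}}{d}.$$
The products $x_jx'_k$ are orthogonal, so
$$\mathbb E\Big(\sum_t\chi_t\zeta'_t\Big)^2=\frac1{d^2}\Big[1+\nu\eta^2(\lambda')^2\sum_t\ell_t\big(p_{t+1}(\lambda)+p_t(\lambda')\big)\Big].$$
The term $1/d^2$ is the GD value, and the remainder gives (6).

For claim 3, the covariance $\Sigma_t=\mathbb Ez_tz_t^\top$ satisfies
$$\Sigma_{t+1}=\mathbb E\,L_t\Sigma_tL_t^\top=r(\Theta)\Sigma_tr(\Theta)+\eta^2\nu_D\,\Theta(\operatorname{diag}\Sigma_t-\Sigma_t/D)\Theta.$$
Induction and Assumption 3 give $\|D\Sigma_t-p_t(\Theta)\|\to0$. The update preserves the positive semidefinite order, and it sends $\psi(\Theta)$ to a matrix bounded by $q^2\psi(\Theta)$. Hence $\|D\Sigma_t\|\le Cq^{2t}$. Now use $\mathbb EA_{\alpha\gamma}=\eta\sum_tw_\alpha^\top\Sigma_tw_\gamma/\sigma_\gamma$ and (17). ∎

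### B.4 Proof of Theorem 2.2

For any $D\times D$ matrix $Z$, its singular value decomposition gives $\|\sum Z_{\alpha\gamma}M_\alpha v_\gamma\|\le D\|Z\|\,\|M\|$. By (15) and Lemma B.2(3),
$$\mathbb E[a-\bar a]=\frac1D\sum_\alpha\frac{S(\lambda_\alpha)}{2\sigma_\alpha}\Pi M_\alpha v_\alpha+o(1).$$
Comparison with (5) proves (a).

For (b), equations (2) and (4) give the expansion with $Y_\alpha=-2\sigma_\alpha(\Pi M_\alpha v_\alpha)\cdot(a-\bar a)$. By orthogonal invariance of the GOE,
$$\text{the vectors }\Pi M_\alpha v_\gamma\text{ are independent, with laws }N(0,V_\alpha\Pi/P).\tag{18}$$
Averaging $Y_\alpha$ over $M$ therefore gives $-2(1-D/P)V_\alpha\sigma_\alpha(A-\bar A)_{\alpha\alpha}$. Apply Lemma B.2(3). ∎

## Appendix C. Reversal in the random model

### C.1 Proof of Theorem 3.1

Write $v=v_\alpha$, $w=w_\alpha$ and $\Gamma=I-vv^\top$. Remove mode $\alpha$ from the curvature by setting
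$$M'_\alpha=0,\qquad M'_\gamma=\Gamma M_\gamma\Gamma\quad(\gamma\ne\alpha),\qquad N=M-M'.$$
The tensors $M'$ and $N$ are independent, and $\|M'\|\le\|M\|$. Let primes denote the run with curvature $M'$ and the same $z_0$ and batches. This run is independent of $N$. It also has the form (9), so $v\cdot\theta'_s$ and $w\cdot c'_s$ are $O_*(D^{-1/2})$.

Put $x=\Gamma\theta'_s$ and $c=(I-ww^\top)c'_s$. Then
$$N_cx=(v^\top N_cx)\,v,\qquad N[x,x]=(x^\top M_\alpha x)\,w.$$
Given the primed run, both scalars are centered Gaussians of variance $O_*(1/P)$. Hence $N_{c'_s}\theta'_s$ and $N[\theta'_s,\theta'_s]$ are $O_*(D^{-1/2})$.

The two update maps, both evaluated at $\theta_s'$, differ by
$$\epsilon N_{c'_s}\theta'_s+\frac{\epsilon\eta D}{2B}J(\theta'_s)^\top\mathbf P_s\,N[\theta'_s,\theta'_s]=O_*(D^{-1/2}).$$
On a ball containing the first $t$ iterates of both runs, their Lipschitz constants are bounded by a polynomial in $\|M\|$ and $\|z_0\|$. Induction gives $\|\theta_t-\theta'_t\|=O_*(D^{-1/2})$. It therefore suffices to prove both claims at $x=\Gamma\theta'_t$, which is independent of $N$.

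Gaussian concentration gives $v^\top M_\alpha x=O_*(P^{-1/2})$ and $\|M_\alpha x\|^2=V_\alpha\|x\|^2+O_*(P^{-1/2})$. With (2), this proves the first claim.

For the second, put $\tilde J=(I-ww^\top)(J+\epsilon M'[x,\cdot])$ and $y=(I-ww^\top)N[x,v]$. Then $\tilde Jv=0$ and $(I-ww^\top)J(x)=\tilde J+\epsilon yv^\top$. Thus
$$(I-ww^\top)\Theta(x)w=\epsilon\tilde JM_\alpha x+\epsilon(\sigma_\alpha+\epsilon v^\top M_\alpha x)\,y.$$
Given $M'$, $z_0$ and the batches, $\tilde JM_\alpha x$ and $y$ are centered Gaussian vectors in $\mathbb R^D$. Their covariances have norm $O_*(1/P)$, so their lengths are $O_*(\sqrt{D/P})$. ∎

### C.2 Proof of Theorem 3.2

By Theorem 3.1 and a union bound with fourth moments,
$$\max_\alpha\big|\hat\lambda_\alpha(\theta_t)-\lambda_\alpha-\epsilon^2V_\alpha\|\theta_t\|^2\big|=o_{\mathbb P}(1)$$
for each fixed $t$. By Lemma B.1, w.h.p. the left side changes by at most $Cq_1^t$ when $\theta_t$ is replaced by $\theta_\infty$. The estimate therefore holds at $t=\infty$, for both SGD and GD. So $\Delta\hat\lambda_\alpha=\epsilon^2V_\alpha\,\Delta\|\theta\|^2+o_{\mathbb P}(1)$, simultaneously in $\alpha$.

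By (15) and (18), given $A$, the variable $\|a\|^2$ has the law of $\|A\|_V^2\,\chi^2_{P-D}/P$. The same holds for $\bar a$ and $\bar A$. Lemma B.2(1) now gives
$$\|a\|^2-\|\bar a\|^2=\varphi H+o_{\mathbb P}(1).\tag{19}$$
Combining this with (4) proves (7), since $\epsilon$ is fixed.

By (3), $p_t$ and $\ell_t$ are polynomials in $\nu$ with nonnegative coefficients. Hence $H$ is positive and strictly increasing in $\nu$. The factor $V(\lambda)\lambda'/(\lambda+\lambda'-\eta\lambda\lambda')^2$ lies between two positive constants, so (16) gives
$$H\asymp\nu\sum_t\ell_t(U_t+U_{t+1})=\frac{\nu U_0^2}{1-\mathcal K}\asymp\frac{\mathcal K}{1-\mathcal K}.$$

Finally, let $P/D\to\infty$. The second estimate of Theorem 3.1 passes to $t=\infty$ in the same way. Thus $\Theta(\theta_\infty)$ has an eigenvalue within $o_{\mathbb P}(1)$ of $\hat\lambda_1(\theta_\infty)$. For small $\epsilon_0$, w.h.p. $\|\Theta(\theta_\infty)-\Theta\|\le C\epsilon<(\lambda_1-\lambda_2)/4$. By Weyl's inequality, that eigenvalue is the largest one. The same argument applies to GD. ∎

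### C.3 Proof of Theorem 3.3

Let $g$ and $G$ correspond to the weights $b_\alpha=1$. With $\delta$ and $\mu$ as in Appendix B.2, equation (8) gives
$$\frac1D\Delta\operatorname{tr}\Theta=\frac{2\epsilon}{\sqrt D}\,g\cdot\delta+\frac{2\epsilon^2}{\sqrt D}\,\mu^\top G\delta+\epsilon^2\Big(\frac1D\sum_\alpha V_\alpha\Big)\Delta\|\theta\|^2.$$
By (4) and (19), the last term is $\epsilon^4H\int V\,d\rho+o_{\mathbb P}(\epsilon^4)$. By (13) and (14), the first two terms sum to
$$-\frac{2\epsilon^2}{\sqrt D}\,g\cdot(a-\bar a)+\frac{2\epsilon^3}{\sqrt D}\Big[g\cdot J^+M[u,a-\bar a]-\sum_tg\cdot(E_t-\bar E_t)-u^\top G(a-\bar a)+O(\epsilon)\Big].$$

We first show that the bracket is $o_{\mathbb P}(1)$. Expand $a$ and $\bar a$ as sums over $t$. W.h.p. the terms at time $t$ are at most $Cq_1^t$, so it suffices to treat a fixed $t$.

By (9), $E_t$ equals a homogeneous quadratic in $M$ plus $O_*(\epsilon)$. Also $g$ is linear in $M$, and $G$ is even. Up to $O_*(\epsilon)$, each term is therefore a polynomial that is odd in $M$.

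By Cauchy–Schwarz, the derivatives of $g$ and $G$ in a direction $N$ have norms at most $C\|N\|_F$ and $C\|M\|\|N\|_F$. Together with Lemma A.2 and (9), this shows that these polynomials have gradients $O_*(1)$. Lemma A.3 shows that they are $o_{\mathbb P}(1)$. The bracket therefore contributes $o_{\mathbb P}(\epsilon^3/\sqrt D)$, which is $o_{\mathbb P}(\epsilon^4+\epsilon^2/D)$.

For the remaining term, condition on $A$ and $\bar A$. By (18), the coordinates of $\Pi g$ and $a-\bar a$ in an orthonormal basis of $\ker J$ form $P-D$ i.i.d. centered Gaussian pairs. Their variances are $O_{\mathbb P}(1/P)$, and their covariance is $\frac1{P\sqrt D}\sum_\alpha V_\alpha\sigma_\alpha(A-\bar A)_{\alpha\alpha}$. Lemma B.2(2) gives
$$2\sqrt D\,g\cdot(a-\bar a)=\int VS\,d\rho+o_{\mathbb P}(1)+O_{\mathbb P}\big(\sqrt{D/P}\big).$$
Since $D/P\to0$, the theorem follows. ∎

### C.4 Proof of Theorem 3.4

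Let the weights $b_\alpha$ lie between two positive constants. By (8) and Lemma A.2, w.h.p., for all $\epsilon$ and $\theta$,
$$\sum_\alpha b_\alpha\big(\hat\lambda_\alpha(\theta)-\lambda_\alpha\big)\ge C^{-1}D\|\epsilon\theta\|^2-C\sqrt D\,\|\epsilon\theta\|\ge-C'.\tag{20}$$
Taking $b_\alpha=1$ proves the trace bound.

Now let $\mathcal K>1$. Put $\tilde\eta=\eta(1-\nu_D/D)<\eta$ and $h(\lambda)=\lambda/(2-\tilde\eta\lambda)$. If $\tilde\eta\|\Theta(\theta)\|\ge2$, the mean of the linearized dynamics already grows exponentially. Otherwise, convexity of $h$ and (20) with $b_\alpha=h'(\lambda_\alpha)$ give
$$s:=\operatorname{tr}h(\Theta(\theta))\ge\sum_\alpha h(\hat\lambda_\alpha(\theta))\ge\sum_\alpha h(\lambda_\alpha)-C'.$$
Hence $\eta\nu_Ds/D\ge\mathcal K-o(1)>1$, uniformly in $\epsilon$ and $\theta$.

Let $j_i$ be the rows of $J(\theta)$, and let $W=\sum_ij_ij_i^\top$, restricted to their span. By Lemma A.1, the second moment of the linearized parameter displacement evolves under the self-adjoint map
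$$\mathcal T(X)=X-\eta(WX+XW)+\eta\tilde\eta\,WXW+\eta^2\nu_D\sum_i(j_i^\top Xj_i)\,j_ij_i^\top.$$
Take $X=(2I-\tilde\eta W)^{-1}$, so that $\sum_ij_i^\top Xj_i=s$. By Cauchy–Schwarz,
$$\operatorname{tr}\big[X(\mathcal T(X)-X)\big]=-\eta s+\eta^2\nu_D\sum_i(j_i^\top Xj_i)^2\ge\eta s\Big(\frac{\eta\nu_Ds}{D}-1\Big)>0.$$
Thus $\mathcal T$ has an eigenvalue larger than $1$. The matrices $xx^\top$ span the symmetric matrices, so $\mathcal T^t(xx^\top)$ grows exponentially for some initial displacement $x$. ∎
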